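# The Minimax Backlog of Queueing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many jobs must accumulate in a queueing system whose scheduler has to learn the service rates. The system starts empty, has i.i.d. arrivals of finite variance and i.i.d. service outcomes, and can be stabilised with slack $\varepsilon$. We give one algorithm for arbitrary scheduling constraints and unknown routing probabilities. It knows neither the rates nor $\varepsilon$, and its time-averaged expected backlog is $O(\Gamma/\varepsilon)$ at every horizon, for an explicit size parameter $\Gamma$. For a switch with $N$ queues, $K\ge\max(8,N)$ servers, Bernoulli arrivals and $\varepsilon\le1/16$, a matching lower bound shows that the minimax value is $\Theta(NK/\varepsilon)$. For a single queue with Bernoulli arrivals of fixed rate $\lambda$, we also find the exact constants as $K\to\infty$ and $\varepsilon\to0$. In units of $\lambda(1-\lambda)K/\varepsilon$, the minimax peak of the expected backlog and the minimax peak of its running average converge to explicit limits, about $0.261$ and $0.213$. A second algorithm, which knows $\lambda$ and $\varepsilon$, attains both.

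## 1 Introduction

The *queueing bandit* problem [9] is a bandit problem in which the arms are servers and a reward is the completion of a job. Unserved jobs wait, so the mistakes of the scheduler accumulate as a *backlog*. In the *single-queue* problem, the scheduler chooses one of $K$ servers in each slot. In a *switch*, it matches $N$ queues to $K$ servers. In a *network*, it obeys general constraints, and a served job may join another queue.

Basu, Senellart and Bressan [4] applied their algorithm BelMan to queueing bandits. BelMan multiplies a summary of its beliefs by an exponential *focal distribution*, whose strength is set by a parameter called the *exposure*. They observed in simulations that early exploration can destabilise a queue, and they left the analysis of stability open. This raises a quantitative question. How much backlog does learning force, and which bias keeps it that low?

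The best guarantees that we know of are due to Freund, Lykouris and Weng [6]. They measure the largest time-averaged excess backlog over an informed scheduler, in terms of the slack $\varepsilon$ between capacity and demand. For one queue they prove a lower bound $\Omega(K/\varepsilon)$ and an upper bound $O(K\log(K/\varepsilon)/\varepsilon)$. For several queues, their upper bounds carry further polynomial factors in the number of queues and the size of a schedule.

**Our contribution.** We determine the minimax order for switches and the asymptotic minimax constants for a single queue. Both of our algorithms apply the focal distribution of [4] to each belief separately. They differ from BelMan, about which we make no claim.

In Section 2, we treat general networks with i.i.d. inputs and positive slack. We divide each backlog into a *weight*, which drives the schedule, and a *debt*, which records service that was predicted and not delivered. This gives a bound on the time-averaged backlog that has no logarithmic factor and holds at every horizon.

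In Section 3, we show that this bound is optimal up to an absolute constant for switches with enough servers and small slack. In particular, an $n\times n$ switch with Bernoulli arrivals, $n\ge8$ and $\varepsilon\le1/16$ has minimax time-averaged backlog $\Theta(n^2/\varepsilon)$. Each unknown rate therefore costs of order $1/\varepsilon$ jobs.

In Section 4, we find the exact constants for one Bernoulli queue with many servers in heavy traffic, when the arrival rate and the slack are known. One of them is the minimax height of the queue-regret curve, the performance measure used in [4, 9].

All proofs are in the supplementary material.

## 2 Methodology

**Queueing Bandit Problem.** There are $N$ queues and a finite set of *links*, which are the arms. A link $a$ has a known *origin* queue and a known, possibly empty, set of other queues called its *destinations*. We say that $a$ *touches* its origin and its destinations.

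When $a$ is played on a job of its origin, the job stays, leaves the system, or moves to a destination. Let $X_{a,n}$ be the resulting net number of jobs removed from queue $n$. It lies in $\{0,1\}$ for the origin, lies in $\{-1,0\}$ for a destination, and is $0$ otherwise. Its mean $\mu_{a,n}$ is unknown.

A known family $\mathcal S$ of sets of links, closed under taking subsets, lists the feasible *schedules*. In slot $t=0,1,\dots$, a policy plays a set $P_t\in\mathcal S$ containing at most $Q_n(t)$ links with origin $n$. It observes their outcomes and the arrivals $A_n(t)$. The queues evolve as

$$Q_n(0)=0,\qquad Q_n(t+1)=Q_n(t)-\sum_{a\in P_t}X_{a,n}(t)+A_n(t).$$

**Assumption 1 (Independence).** The arrival vectors are i.i.d., with non-negative integer entries of mean $\lambda_n$ and finite second moment. Successive outcomes of each link are i.i.d., and are independent of the other links and of the arrivals.

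**Assumption 2 (Slack).** For some $\varepsilon>0$, a convex combination $\phi$ of indicator vectors of schedules satisfies $\sum_a\phi_a\mu_{a,n}\ge\lambda_n+\varepsilon$ for every $n$.

We evaluate a policy by

$$\mathrm{Avg}=\sup_{T\ge1}\frac1T\sum_{t<T}\sum_n\mathbb E\,Q_n(t),\qquad \mathrm{Peak}=\sup_{t\ge0}\sum_n\mathbb E\,Q_n(t).$$

Subtracting the expected backlog of a policy that knows the rates gives the *queue regret*. Upper bounds on the backlog therefore also bound the queue regret.

Let $K_n$ be the number of links that touch queue $n$, and let $B_n$ be the largest number of them in one schedule. Assumption 2 implies $\max(1,\varepsilon)\le B_n\le K_n$. Put

$$\Gamma=\sum_n\big(B_nK_n+\mathbb EA_n^2\big),\qquad \Gamma_0=\sum_n\big(B_n^2+\mathbb EA_n^2\big)\le\Gamma .$$

With Bernoulli arrivals, no routing and at most one active link per queue, $\Gamma$ is at most twice the number of links.

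**Focal Mean: Inducing Optimism.** After $k$ observations with average $\hat\mu$, we use $\mathcal N(\hat\mu,1/k)$ as a working belief about a mean $\theta$. This is a design device and places no assumption on the outcomes.

**Definition 1 (Focal mean).** The *focal mean* at exposure $\tau$ is the mean of this belief after multiplication by $\exp(\theta/\tau)$ and normalisation. It equals $\hat\mu+1/(\tau k)$.

For queue $n$ we use the exposure $\tau=(h_n(t)k)^{-1/4}$, where $h_n(t)=(t+1)B_n/K_n$. If link $a$ touches $n$ and has been played $k\ge1$ times, its *claim* on $n$ is

$$m_{a,n}(t)=\min\Big\{\hat\mu_{a,n}+h_n(t)^{1/4}k^{-3/4},\ \mathbf 1\{n\text{ is the origin of }a\}\Big\}.\tag{1}$$

If $k=0$, the claim is the second entry of the minimum. If $a$ does not touch $n$, the claim is $0$.

The exponent $3/4$ exceeds $1/2$, so the bias dominates the early noise. It is below $1$, so summing the bias over $k$ creates no logarithm.

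**Weights and Debts: Separating Learning from Scheduling.** The weight of a queue is served at the claimed rates. The difference between claims and outcomes goes into its debt. Debt is converted into weight only while it exceeds the weight.

> **Algorithm 1.** Start with $W_n=D_n=0$ for all $n$. In each slot $t$:
>
> 1. Choose $S_t\in\mathcal S$ maximising $\sum_nW_n\sum_{a\in S_t}m_{a,n}(t)$.
> 2. For each $n$, play as many links of $S_t$ with origin $n$ as the available jobs allow. Call the played set $P_t$.
> 3. For each $n$, compute
> $$M_n=\sum_{a\in S_t}m_{a,n}(t),\quad R_n=\sum_{a\in P_t}\big(m_{a,n}(t)-X_{a,n}(t)\big),\quad f_n=B_n\mathbf 1\{D_n>W_n\}.$$
> 4. Set $W_n\leftarrow(W_n+A_n(t)-M_n+f_n)_+$ and $D_n\leftarrow(D_n+R_n-f_n)_+$.

Each slot needs one maximum-weight computation, as when the rates are known. The algorithm does not use $\varepsilon$, the arrival rates or a horizon.

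**Lemma 1 (Weights dominate).** At all times, $D_n\le W_n+2B_n$ and $Q_n\le2W_n+5B_n$.

**Theorem 1 (Backlog in networks).** There is an absolute constant $C$ such that, under Assumptions 1 and 2, Algorithm 1 satisfies

$$\mathrm{Avg}\le\frac{C\,\Gamma}{\varepsilon},\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\mathbb E\,Q_n(t)\le\frac{C\,\Gamma_0}{\varepsilon}.$$

The second inequality shows that the dependence on the numbers $K_n$ is transient.

We explain the role of the debt. In a quadratic drift argument on the true queues, each estimation error is multiplied by a queue length. The errors can come in bursts, so one needs to control $\sum_n\max_tQ_n(t)^2$. The drift controls only $\sum_nQ_n(t)^2$ at a common time.

In Algorithm 1, an overestimate is multiplied by the debt instead. The debt of a queue can be bounded using only the links that touch it, whatever the rest of the network does. Thus the costs of learning add up over the queues.

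## 3 Minimax Performance Analysis

The $(N,K,B)$-*switch* has $N$ queues, $K$ servers, a link for each queue–server pair, and no routing. A schedule uses each server at most once and each queue at most $B$ times. At most $B$ jobs arrive at each queue per slot, so $\Gamma\le2NBK$. The case $B=1$ is the switch of [9], without their assumption of a unique optimal matching.

**Theorem 2 (Minimax backlog of switches).** There are absolute constants $c,C>0$ such that, whenever $K\ge\max(8,N)\,B$ and $0<\varepsilon\le1/16$,

$$c\,\frac{NBK}{\varepsilon}\ \le\ \inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathrm{Avg}\ \le\ C\,\frac{NBK}{\varepsilon}.$$

The supremum is over the $(N,K,B)$-switches that satisfy Assumptions 1 and 2 with slack $\varepsilon$. The lower bound holds even for policies that know $\varepsilon$ and the arrival law. On the instances that prove it, an informed policy has $\mathrm{Peak}\le NB/\varepsilon$.

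By the last statement, the minimax time-averaged queue regret has the same order once $K$ exceeds an absolute constant. Algorithm 1 attains this order. Taking $N=B=1$ closes the logarithmic gap in [6].

## 4 Application to a Single Queue

We now take one queue and $K$ servers with success probabilities $\mu_1,\dots,\mu_K\in[0,1]$. One server is played at a time. Arrivals are Bernoulli with a fixed rate $\lambda\in(0,1)$, and Assumption 2 reads $\max_a\mu_a\ge\lambda+\varepsilon$. Put

$$\sigma^2=\lambda(1-\lambda),\qquad\Lambda=\sigma^2K/\varepsilon .$$

We measure backlog in units of $\Lambda$ and time in units of $\Lambda/\varepsilon$.

**Definition 2 (Search profile).** Let $\mathcal E$ be a standard exponential variable. For $r>0$ and $s\ge0$, let

$$q_r(s)=\mathbb E\big[\min(2\mathcal E/r,\ rs)-s\big]_+ .$$

It vanishes for $r\le1$, and equals $\frac2r\big(e^{-rs/2}-e^{-r^2s/2}\big)$ for $r>1$.

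The profile describes one server of rate $\lambda+\varepsilon$ hidden among servers that are slower by $r\varepsilon$. The backlog grows at speed $r-1$ until this server is found, which happens at rate $r^2/2$. It then drains at speed $1$. Define

$$c_{\rm peak}=\sup_{r,s}q_r(s)=\max_{r>1}\frac{2(r-1)}{r^{2+1/(r-1)}},\qquad c_{\rm avg}=\sup_{r,s>0}\frac1s\int_0^sq_r(y)\,dy .$$

Numerically, $c_{\rm peak}\approx0.261$ and $c_{\rm avg}\approx0.213$.

To attain these values, we keep the exposure constant and restart when the pooled shortfall of the servers becomes large.

> **Algorithm 2.** The inputs are $\lambda$, $\varepsilon$ and $\eta\in(0,1/20)$. Put $\nu=\lambda+(1-\eta)\varepsilon$ and $\alpha=1/\tau=\eta^5\sigma^2/\varepsilon$. Repeat the following *epoch*.
>
> 1. Reset the number of plays $k_a$ and of successes $s_a$ of every server to $0$.
> 2. In each slot with a non-empty queue, play the server with the largest focal mean $(s_a+\alpha)/k_a$. This is $+\infty$ if $k_a=0$, and ties go to the lowest label.
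> 3. End the epoch as soon as $\sum_a(\nu k_a-s_a)_+\ge2K\alpha$.

**Theorem 3 (Exact constants).** Fix $\lambda\in(0,1)$. Let $K\to\infty$ and $\varepsilon\to0$, at any relative speed. Over policies that may know $\lambda$ and $\varepsilon$,

$$\inf_{\text{policies}}\ \sup_{\max_a\mu_a\ge\lambda+\varepsilon}\frac{\mathrm{Peak}}{\Lambda}\to c_{\rm peak},\qquad \inf_{\text{policies}}\ \sup_{\max_a\mu_a\ge\lambda+\varepsilon}\frac{\mathrm{Avg}}{\Lambda}\to c_{\rm avg}.$$

Algorithm 2 attains both limits if $\eta\to0$ slowly enough. The same limits hold with the queue regret in place of the backlog.

The upper bound has to cover arbitrary configurations of servers, and it does so through an averaging identity. When every server has been played, the play-weighted average of the focal means is the observed service rate plus $K\alpha/\sum_ak_a$. Hence an epoch can spend its allowance quickly only by playing servers whose focal means are low. In that case the best server is more likely to stay above them and keep the queue for good. This trade-off between the speed of loss and the chance of discovery is the one in the search profile.

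## 5 Related Work

Krishnasamy et al. [9] introduced queue regret and studied its early growth and late decay on a fixed instance. Stahlbuhk et al. [18] used idle slots for exploration. Yang et al. [20] combined maximum-weight scheduling with confidence bounds. Recent work covers contextual [3] and possibly adversarial [11] service. The closest work is [6], from which we take the time-averaged criterion and the form of the network model.

Step 1 of Algorithm 1 is the rule of Tassiulas and Ephremides [19]. Virtual queues and quadratic drift are standard [14], and [5] schedules on shadow counters in place of true backlogs. The additional ingredient here is the debt, together with its conversion rule.

The focal distribution comes from [4]. An index with bias proportional to $1/k$ also arises from reward-biased maximum likelihood [10, 13] and in the light-tailed policies of [17]. Polynomial bonuses appear in [16]. Comparing $k$ with $t/K$ to remove logarithms is the idea of MOSS [1]. Equal loss allowances for the arms are used in survival bandits [15].

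Our study of one epoch follows the boundary-crossing view of index rules in [12]. Sharp constants for selecting a good arm among many are studied in [8], and the search for one distinguished channel is classical [21]. Our lower bounds use the change-of-measure arguments of [2] and [7].

## 6 Conclusion

Under independence and slack, learning service and routing probabilities requires a time-averaged backlog of at most $O(\Gamma/\varepsilon)$, and this order is optimal for the switches of Theorem 2. For a single Bernoulli queue with many servers in heavy traffic, one hidden fast server is asymptotically the worst case, and the constants are explicit.

Three questions remain. Theorem 1 controls time averages, and we do not prove its analogue at each fixed time. The parameter $\Gamma$ need not be optimal for each individual network. We also do not know whether the constants of Theorem 3 can be attained without knowing $\varepsilon$.

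---

# Supplementary Material

The letter $C$ denotes an absolute constant that may change between lines, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We draw the successive outcomes of each link in advance. We use two standard facts.

**(F1)** A martingale with $Y_0=0$ and increments bounded by $b$ satisfies $\|\max_{k\le m}|Y_k|\|_p\le C_p\,b\sqrt m$ for each finite $p\ge1$. This follows from the maximal Azuma–Hoeffding inequality.

**(F2)** If $\kappa>0$ and $\mathbb E[e^{\kappa\xi_i}\mid\text{past}]\le1$ for all $i$, then $\mathbb P(\sup_k\sum_{i\le k}\xi_i\ge x)\le e^{-\kappa x}$. This is Ville's inequality. By Hoeffding's lemma, the condition holds with $\kappa=8\gamma$ if $\xi_i$ conditionally lies in an interval of length $1$ and has mean at most $-\gamma<0$.

## A Supplementary Material for Section 2 (Methodology)

### A.1 Proof of Lemma 1

Fix $n$, omit its subscript, and mark updated values by a prime. By (1), $|M|\le B$ and $|R|\le B$.

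If $D\le W$, then $D'\le D+B$ and $W'\ge W-B$, so $D'\le W'+2B$. If $D>W$, then $f=B$, so $D'\le D$ and $W'\ge W$. The first claim follows by induction.

We next show that $Q\le W+D+3B$, which gives the second claim. Suppose that every scheduled link with origin $n$ is played. Then each link of $S_t\setminus P_t$ has a non-positive claim on $n$, and

$$W'+D'\ge W+D+A-M+R\ge W+D+A-\sum_{a\in P_t}X_{a,n}.$$

So $Q-W-D$ does not increase. Otherwise $Q<B$. Then $Q'\le2B+A$ and $W'\ge A-B$, so $Q'\le W'+3B$. ∎

### A.2 Errors of the Claims

**Lemma 2.** Let $\hat\mu_k$ be the average of the first $k$ terms of an i.i.d. sequence with mean $\mu$ and values in an interval of length $1$. For each $h>0$ there is a random variable $Z$ such that

$$|\hat\mu_k-\mu|\le Zh^{-1/2}\max(x^{-5/8},x^{-1/4})\qquad\text{for all }k\ge1,\text{ where }x=k/h,$$

and $\|Z\|_p\le C_p$ for each finite $p\ge1$, uniformly in $h$.

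*Proof.* Take $Z=\sup_k\sqrt k\,|\hat\mu_k-\mu|\min(x^{1/8},x^{-1/4})$. By (F1), the supremum over $2^j\le k<2^{j+1}$ has $L^p$ norm at most $C_p\min\{(2^j/h)^{1/8},(2^j/h)^{-1/4}\}$. The sum of these bounds over $j$ is dominated by two geometric series, uniformly in $h$. ∎

With $\phi$ as in Assumption 2, define the underestimate and the overestimate

$$U_n(t)=\sum_a\phi_a\big(\mu_{a,n}-m_{a,n}(t)\big)_+,\qquad O_n(t)=\sum_{a\in P_t}\big(m_{a,n}(t)-\mu_{a,n}\big)_+ .$$

**Lemma 3.** For all $n$, $t\ge0$ and $T\ge1$:

- (a) $\|U_n(t)\|_4\le C\sqrt{B_nK_n/(t+1)}$.
- (b) $\big\|\sum_{t<T}O_n(t)\big\|_2\le C\sqrt{B_nK_nT}$.
- (c) $\big\|\max_{t\le T}D_n(t)\big\|_2\le C\sqrt{B_nK_nT}$.
- (d) For a fixed network, $\big\|\sum_{t<T}O_n(t)^{5/4}\big\|_2=O(T^{3/8})$.

*Proof.* Sums over $a$ range over the links that touch $n$. Write $Z_a$ for the variable of Lemma 2 associated with the outcomes $X_{a,n}$.

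(a) Take $h=h_n(t)$, so that the bias in (1) is $h^{-1/2}x^{-3/4}$. An unplayed link is not underestimated, and the minimum in (1) creates no underestimate.

For $x<1$, Young's inequality gives $Z_ax^{-5/8}\le Z_a^6+x^{-3/4}$. For $x\ge1$, we have $Z_ax^{-1/4}\le Z_a$. Whatever the number of plays, therefore,

$$(\mu_{a,n}-m_{a,n}(t))_+\le h^{-1/2}(Z_a+Z_a^6).$$

Since $\sum_a\phi_a\le B_n$, Minkowski's inequality gives $\|U_n(t)\|_4\le CB_nh^{-1/2}$, as claimed.

(b) Take $h=TB_n/K_n$, which is at least $h_n(t)$ for $t<T$. First plays contribute at most $\min(K_n,B_nT)\le\sqrt{B_nK_nT}$ in total. A play of $a$ that follows $k\ge1$ earlier ones contributes at most

$$(1+Z_a)\,h^{-1/2}\big(x^{-3/4}+x^{-1/4}\big),\qquad x=k/h.\tag{2}$$

Let $hx_a$ be the number of plays of $a$ before slot $T$, so that $\sum_ax_a\le K_n$. Comparing sums with integrals and using Young's inequality, the total of (2) is at most

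$$4\sqrt h\sum_a(1+Z_a)\big(x_a^{1/4}+x_a^{3/4}\big)\le8\sqrt h\Big(K_n+\sum_a(1+Z_a)^4\Big).$$

Its $L^2$ norm is at most $CK_n\sqrt h=C\sqrt{B_nK_nT}$.

(c) The process $Y_t=\sum_{u<t}\sum_{a\in P_u}(\mu_{a,n}-X_{a,n}(u))$ is a martingale with increments bounded by $B_n$. Unrolling the recursion for the debt gives, for $t\le T$,

$$D_n(t)=\max_{s\le t}\sum_{u=s}^{t-1}\big(R_n(u)-f_n(u)\big)\le\sum_{u<T}O_n(u)+2\max_{u\le T}|Y_u| .$$

Now apply (b), (F1) and $B_n\le K_n$.

(d) We have $O_n(t)^{5/4}\le B_n^{1/4}\sum_{a\in P_t}(m_{a,n}(t)-\mu_{a,n})_+^{5/4}$. By (2), the contribution of link $a$ to the last sum, over all $t<T$, is at most

$$1+(1+Z_a)^{5/4}\,h^{3/8}\int_0^{K_n/B_n}\big(x^{-3/4}+x^{-1/4}\big)^{5/4}dx .$$

The integral is finite because $15/16<1$. ∎

### A.3 Proof of Theorem 1

Let $\Phi=\frac12\sum_n(W_n^2+D_n^2)$. Squaring the updates gives

$$\Phi(t+1)-\Phi(t)\le\sum_n\Big[W_n(A_n-M_n)+D_nR_n+f_n(W_n-D_n)+A_n^2+6B_n^2\Big].$$

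The conversion rule ensures $f_n(W_n-D_n)\le0$. Given the past, $R_n$ has mean at most $O_n(t)$. By the choice of $S_t$ and Assumption 2,

$$\sum_nW_nM_n\ge\sum_nW_n\sum_a\phi_am_{a,n}(t)\ge\sum_nW_n\big(\lambda_n+\varepsilon-U_n(t)\big).$$

Taking expectations and summing over $t<T$, we obtain

$$\mathbb E\Phi(T)+\varepsilon\sum_{t<T}\sum_n\mathbb EW_n(t)\le6\Gamma_0T+\sum_{t<T}\sum_n\mathbb E\big[D_n(t)O_n(t)+W_n(t)U_n(t)\big].\tag{3}$$

*Every horizon.* By the Cauchy–Schwarz inequality and Lemma 3(b,c),

$$\sum_{t<T}\sum_n\mathbb E[D_n(t)O_n(t)]\le\sum_n\Big\|\max_{t\le T}D_n(t)\Big\|_2\Big\|\sum_{t<T}O_n(t)\Big\|_2\le C\Gamma T.$$

Let $\Phi^*=\max_{t\le T}\mathbb E\Phi(t)$, which is finite. By Lemma 3(a),

$$\sum_{t<T}\sum_n\mathbb E[W_n(t)U_n(t)]\le C\sum_{t<T}\sqrt{\Phi^*\,\Gamma/(t+1)}\le C\sqrt{\Phi^*\Gamma T}.$$

The right side of (3) is non-decreasing in $T$. Thus $\Phi^*\le C\Gamma T+C\sqrt{\Phi^*\Gamma T}$, which gives

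$$\Phi^*\le C\Gamma T.\tag{4}$$

Substituting back into (3) gives $\varepsilon\sum_{t<T}\sum_n\mathbb EW_n(t)\le C\Gamma T$. Lemma 1 and the inequality $\sum_nB_n\le\Gamma_0/\varepsilon$ prove the first assertion.

*Long run.* Fix the network, its laws and $\varepsilon$. We have

$$U_n\le\varepsilon/4+U_n^2/\varepsilon,\qquad O_n\le\varepsilon/4+(4/\varepsilon)^{1/4}O_n^{5/4}.$$

By (4) and Lemma 3(a), $\sum_{t<T}\mathbb E[W_nU_n^2]=O(\sqrt T)$. By Lemma 3(c,d), $\sum_{t<T}\mathbb E[D_nO_n^{5/4}]=O(T^{7/8})$. Using $D_n\le W_n+2B_n$ in (3), we get

$$\frac\varepsilon2\sum_{t<T}\sum_n\mathbb EW_n(t)\le\Big(6\Gamma_0+\frac\varepsilon2\sum_nB_n\Big)T+o(T)\le7\Gamma_0T+o(T).$$

Lemma 1 gives the second assertion. ∎

## B Supplementary Material for Section 3 (Minimax Performance Analysis)

### B.1 Proof of Theorem 2

The upper bound follows from Theorem 1.

*Instances.* Call $N'=\min(N,\lfloor K/(2B)\rfloor)\ge2N/5$ of the queues active. Assign $B$ *fast* servers to each active queue, using a uniformly random injection of $[N']\times[B]$ into $[K]$. These links have success probability $1/2+\Delta$, where $\Delta=4\varepsilon/B\le1/4$. All other links have success probability $1/2$.

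Active queues have independent binomial arrivals with $B$ trials and mean $B/2+3\varepsilon$. The other queues have no arrivals. Since $K\ge NB$, one schedule can give every active queue its fast servers and every other queue a spare server. So Assumption 2 holds.

*Fast links are hard to find.* Fix a policy and a pair $(n,b)\in[N']\times[B]$. Condition on the rest of the injection. The remaining server $i$ is uniform on a set of at least $K/2$ candidates. Let $\mathbb P_i$ be the corresponding law, and let $\mathbb P_0$ be the law in which this one fast link is omitted.

Let $k_i$ count the plays of link $(n,i)$ in the first $t\ge1$ slots, and write $\mathrm{kl}$ for the Bernoulli divergence. The divergence of $\mathbb P_0$ from $\mathbb P_i$ on these slots is

$$\mathbb E_0[k_i]\,\mathrm{kl}(\tfrac12,\tfrac12+\Delta)\le4\Delta^2\,\mathbb E_0k_i .$$

Since $0\le k_i\le t$, Pinsker's inequality gives $\mathbb E_ik_i/t\le\mathbb E_0k_i/t+\sqrt{2\Delta^2\mathbb E_0k_i}$. As $\sum_ik_i\le Bt$, the average of $\mathbb E_ik_i/t$ over the candidates is at most

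$$\frac{2B}K+\sqrt{\frac{64\,t\varepsilon^2}{BK}}\le\frac12\qquad\text{for }t\le t_0=\Big\lfloor\frac{BK}{1024\,\varepsilon^2}\Big\rfloor .$$

*Backlog.* Averaged over the injection, an active queue therefore has at most $Bt/2+B\Delta t/2=Bt/2+2\varepsilon t$ expected departures in the first $t\le t_0$ slots. Its expected backlog is at least $\varepsilon t$. Since $t_0\ge BK/(2048\varepsilon^2)$, averaging over $0\le t\le t_0$ shows that some instance has

$$\mathrm{Avg}\ge N'\varepsilon t_0/2\ge cNBK/\varepsilon .$$

*Informed policy.* Let each active queue use only its fast servers. Write $\xi(t)$ for its arrivals minus the service that all $B$ of them would offer. Set $G(0)=0$ and $G(t+1)=(G(t)+\xi(t))_+$.

If $Q_n(t)\ge B$, the queue changes by $\xi(t)$. Otherwise $Q_n(t+1)\le2B$. Hence $Q_n\le G+2B$ by induction. Kingman's bound for a reflected random walk with negative drift gives

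$$\mathbb EG(t)\le\frac{\mathbb E\xi^2}{2|\mathbb E\xi|}\le\frac{B/2+\varepsilon^2}{2\varepsilon}.$$

Thus $\mathbb EQ_n(t)\le B/\varepsilon$. ∎

## C Supplementary Material for Section 4 (Application to a Single Queue)

By the last argument above, always playing the best server gives expected backlog at most $2+1/(2\varepsilon)=o(\Lambda)$. So the statement of Theorem 3 on queue regret follows from the statement on backlog.

Throughout this section, $Y_t$ is the martingale whose increment in a slot is $A-\lambda$, plus $\mu_a-X$ if a server $a$ is played with outcome $X$.

### C.1 Lower Bound

Fix $r>1$ and any sequence of policies. Put $\mu_0=\lambda-(r-1)\varepsilon$. Under $\mathbb P_0$, every server has rate $\mu_0$. Under $\mathbb P_i$, server $i$ has rate $\lambda+\varepsilon$ instead. Let $k_i(t)$ count its plays before slot $t$, and put $t(y)=\lfloor y\Lambda/\varepsilon\rfloor$.

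For fixed $y>0$, consider the events $E_i=\{k_i(t(y))\le t(y)/\sqrt K\}$. On every path at most $\sqrt K$ of them fail. Hence $p_0=\frac1K\sum_i\mathbb P_0(E_i)\to1$. Put $p_1=\frac1K\sum_i\mathbb P_i(E_i)$. Data processing and convexity give

$$\mathrm{kl}(p_0,p_1)\le\frac1K\sum_i\mathbb E_0[k_i(t(y))]\ \mathrm{kl}(\mu_0,\lambda+\varepsilon)\le\frac{r^2y}2+o(1).$$

Since $p_0\to1$, we have $\mathrm{kl}(p_0,p_1)\ge p_0\log(1/p_1)-o(1)$. Therefore $\liminf p_1\ge e^{-r^2y/2}$.

Now draw $i$ uniformly, fix $s>0$, and let $H=\varepsilon\,[t(s)-k_i(t(s))]/\Lambda$. The map $t\mapsto t-k_i(t)$ is non-decreasing. Applying the previous bound at points just above $y$, we obtain

$$\liminf\mathbb P(H>y)\ge e^{-r^2y/2}\qquad(0<y<s).$$

Counting arrivals and departures gives $Q(t)\ge r\varepsilon(t-k_i(t))-\varepsilon t+Y_t$. Also $Q(t)\ge0$, and $\mathbb E|Y_{t(s)}|=O(\sqrt K/\varepsilon)=o(\Lambda)$. By Fatou's lemma,

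$$\liminf\frac{\mathbb EQ(t(s))}\Lambda\ge\liminf\mathbb E(rH-s)_+\ge r\int_{s/r}^se^{-r^2y/2}dy=q_r(s).$$

A second application of Fatou's lemma gives the lower bound $\frac1s\int_0^sq_r$ for the normalised average over the first $t(s)$ slots. The worst instance is at least as bad as the average over $i$. Optimising over $r$ and $s$ proves both lower bounds. ∎

### C.2 One Epoch of Algorithm 2

Fix $\eta$. Below, $K$ is large and $\varepsilon$ is small, in terms of $\eta$ and $\lambda$ only. In particular, $\alpha\ge1/\eta$. Put

$$\delta=\eta^5,\qquad w=2K\alpha=2\delta\Lambda,\qquad F_a=\nu k_a-s_a .$$

Give each epoch its own independent outcome sequences. These determine its number of plays $L\in\mathbb N\cup\{\infty\}$. Let

$$p=\mathbb P(L=\infty),\qquad V=\min(\varepsilon L/w,\ 1/\eta).$$

**Lemma 4.** Uniformly over instances, $p\ge(1-5\eta)\,\delta\ \mathbb E\dfrac1{V+\eta}$.

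*Proof.* Let $*$ be a best server. Define an auxiliary run by applying the selection rule to the other servers only, with the same outcomes and without stopping. Focal means depend only on a server's own outcomes. So the plays of the other servers in the true epoch form an initial segment of the auxiliary run.

Let $\zeta$ be the first number of auxiliary plays after which $\sum_{a\ne*}(F_a)_+\ge(2-\eta)K\alpha$, with $\zeta=\infty$ if there is none. It is independent of the outcomes of $*$.

*Fast loss forces a low focal mean.* Suppose $\zeta<\infty$. Let $\ell$ be the smallest focal mean at which one of these $\zeta$ plays is made, and put $g=(\nu-\ell)_+$. Just before its last play, a server satisfies $s_a+\alpha\ge(\nu-g)k_a$. After $\zeta$ plays, therefore, $F_a\le\alpha+1+gk_a$ for every $a\neq *$. Summing gives

$$(2-\eta)K\alpha\le K(\alpha+1)+g\zeta,\qquad\text{so}\qquad g\ge g_0:=(1-2\eta)\frac{w}{2\zeta}>0 .$$

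Thus one of the first $\zeta$ auxiliary plays has focal mean at most $\nu-g_0$. If $\zeta=\infty$, put $g_0=0$.

*Two events.* Along the whole outcome sequence of $*$, define

$$H_1=\{F_*\le\eta K\alpha\text{ always}\},\qquad H_2=\{\text{the focal mean of }*\text{ always exceeds }\nu-g_0\}.$$

On $H_1$, the epoch cannot end before the other servers have made $\zeta$ plays, so $L\ge\zeta$. On $H_2$, if $\zeta<\infty$, they never make that many. Hence $L=\infty$ on $H_1\cap H_2$. Since $\mu_*\ge\nu+\eta\varepsilon$, (F2) gives

$$\mathbb P(H_1^c)\le\exp(-8\eta^2\delta\sigma^2K)\to0 .$$

*Probability of $H_2$.* Condition on $\zeta$, and put

$$V'=\min(\varepsilon\zeta/w,1/\eta),\qquad\gamma=\frac{(1-2\eta)\varepsilon}{2(V'+\eta)},\qquad\kappa=\frac{2(1-\eta)\gamma}{\sigma^2}.$$

If $V'=\varepsilon\zeta/w$, then $\gamma\le g_0$. Otherwise $\gamma\le\eta\varepsilon$. In both cases $\nu-g_0\le\lambda+\varepsilon-\gamma$.

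We have $\kappa\le\varepsilon/(\eta\sigma^2)\to0$. The centred Bernoulli variable with parameter $\lambda+\varepsilon$ therefore has log-moment generating function at most $\kappa^2\sigma^2/(2(1-\eta))=\kappa\gamma$ at $-\kappa$. By monotonicity in the success probability, an outcome $X$ of $*$ satisfies $\mathbb Ee^{\kappa(\nu-g_0-X)}\le1$.

Fact (F2) gives $\mathbb P(H_2\mid\zeta)\ge1-e^{-\kappa\alpha}$. Here $\kappa\alpha=(1-\eta)(1-2\eta)\delta/(V'+\eta)\le\eta$, so

$$\mathbb P(H_2)\ge(1-4\eta)\,\delta\ \mathbb E\frac1{V'+\eta}.$$

Finally, $V'\le V$ on $H_1$, and $p\ge\mathbb P(H_2)-\mathbb P(H_1^c)$. Since $\eta/2\le1/(V+\eta)\le1/\eta$ and $\mathbb P(H_1^c)\to0$, the lemma follows. ∎

Let $J$ be the total number of epochs. It is geometric with parameter $p$. If $p<1$, put

$$v=\mathbb E[V\mid L<\infty],\qquad r=\frac1{v+\eta}\in[\eta/2,\ 1/\eta].$$

Lemma 4 and Jensen's inequality give $p\ge(1-5\eta)\delta r(1-p)$. As $\delta r\le\eta$, this implies $1-p\le e^{-(1-6\eta)\delta r}$. Therefore

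$$J-1\ \text{ is stochastically dominated by }\ \frac{\mathcal E}{(1-6\eta)\,\delta r}.\tag{5}$$

In all cases, $\mathbb EJ\le C/(\delta\eta)$.

### C.3 Upper Bound

**Step 1: Loss in one epoch.** Put $\nu'=\nu-\eta\varepsilon$. Call $(\nu'-\mu_a)_+$ the *loss* of a play of $a$. Summing over the plays made so far in epoch $j$ on servers with $\mu_a<\nu'$, we have

$$\sum(\nu'-\mu_a)=\sum(\nu-X)+\sum(X-\mu_a-\eta\varepsilon).$$

The first sum on the right is at most $\sum_a(F_a)_+\le w+1$. Let $\xi_j\ge0$ be the supremum of the second. The total loss of the epoch is then at most $w+1+\xi_j$, even if it never ends. By (F2), $\mathbb E\xi_j\le1/(8\eta\varepsilon)$.

**Step 2: From losses to backlog.** Put $\varepsilon'=(1-3\eta)\varepsilon$ and

$$G_t=\max_{b\le t}\big(Y_t-Y_b-\eta\varepsilon(t-b)\big).$$

Group the values of $b$ according to $2^j\le t-b<2^{j+1}$. By (F1) and the inequality $(x-y)_+\le x^4/y^3$ for $y>0$, group $j$ contributes at most $C\min\{2^{j/2},(\eta\varepsilon)^{-3}2^{-j}\}$ to $\mathbb EG_t$. Hence $\mathbb EG_t\le C/(\eta\varepsilon)$ for every $t$.

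Suppose $Q(t)>0$, and let $b-1<t$ be the last slot with an empty queue. A server is played in every slot of $[b,t)$. Since $\lambda-\mu_a\le(\nu'-\mu_a)_+-(1-2\eta)\varepsilon$, we obtain

$$Q(t)\le1+G_t+(\text{loss during }[b,t))-\varepsilon'(t-b).$$

Let $T_1=0$, and let $T_{j+1}$ be the slot after the last play of epoch $j$. Put $n(t)=\max\{j\le J:T_j\le t\}$. If $b\ge T_{n(t)}$, the interval $[b,t)$ meets at most one epoch. If $T_{i-1}\le b<T_i$ with $i\le n(t)$, it meets at most $n(t)-i+2$ epochs, and $t-b\ge t-T_i$. Thus, for all $t$,

$$Q(t)\le1+2w+G_t+\sum_{j\le J}(1+\xi_j)+\bar Q(t),$$

where

$$\bar Q(t)=\max_{i\le n(t)}\big[w(n(t)-i)-\varepsilon'(t-T_i)\big]_+ .$$

The event $\{J\ge j\}$ is independent of the outcomes of epoch $j$. So the terms before $\bar Q(t)$ have total mean at most $4\delta\Lambda+C_\eta/\varepsilon$, where $C_\eta$ depends only on $\eta$. For large $K$, this gives

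$$\mathbb EQ(t)\le\eta\Lambda+\mathbb E\bar Q(t).\tag{6}$$

If $p=1$, then $\bar Q=0$ and the upper bounds follow. Assume from now on that $p<1$.

**Step 3: Making the last epoch independent.** Given $J$, the first $J-1$ epochs are independent copies of an epoch conditioned on $L<\infty$. Together with the arrivals, they determine $T_1,\dots,T_J$. We may therefore realise the law of $\bar Q$ as follows. Run an infinite sequence of such conditioned epochs, obtaining $T_1<T_2<\cdots$, and draw $J$ independently.

In this sequence, the variables $V_j$ are i.i.d. with mean $v$, and $V_j\le\varepsilon(T_{j+1}-T_j)/w$.

Let $i(t)$ be the largest maximiser of $\varepsilon'T_i-wi$ among all $i$ with $T_i\le t$ in the infinite sequence. Put $d(t)=t-T_{i(t)}$. The process $d$ is independent of $J$, and

$$d(0)=0,\qquad d(t+1)\in\{0,\ d(t)+1\}.\tag{7}$$

By the choice of $i(t)$,

$$\bar Q(t)\le\big[w(n(t)-i(t))-\varepsilon'd(t)\big]_+ .$$

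The right side vanishes unless $i(t)<n(t)$. In that case $n(t)-i(t)\le J-1$, and $\sum_{j=i(t)}^{n(t)-1}V_j\le\varepsilon d(t)/w$. With $\Xi=\max_{k\le J-1}|\sum_{j\le k}(V_j-v)|$, it follows that

$$w(n(t)-i(t))\le r\varepsilon d(t)+rw\big(2\Xi+\eta(J-1)\big).$$

By (5), $\mathbb E(J-1)\le C/(\delta r)$. By (F1) and independence, $\mathbb E\Xi\le C\eta^{-1}\sqrt{\mathbb E(J-1)}$. Since $\delta r\le\eta^4$, the last term of the display has mean at most

$$C\Lambda\big(\sqrt{\delta r}/\eta+\eta\big)\le C\eta\Lambda .$$

Combining this with (6), we get

$$\mathbb EQ(t)\le C\eta\Lambda+\mathbb E\big[\min\{w(J-1),\ r\varepsilon d(t)\}-\varepsilon'd(t)\big]_+ .$$

**Step 4: Comparison with the search profile.** Put

$$r'=\frac r{1-3\eta},\qquad\Lambda'=\frac\Lambda{(1-3\eta)(1-6\eta)}.$$

Then $r\varepsilon=r'\varepsilon'$. By (5), $w(J-1)$ is stochastically dominated by $2\Lambda'\mathcal E/r'$. Conditioning on $d(t)$ and using Definition 2, we obtain

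$$\mathbb EQ(t)\le C\eta\Lambda+\Lambda'\ \mathbb E\,q_{r'}\big(\varepsilon'd(t)/\Lambda'\big)\qquad\text{for every }t.\tag{8}$$

Hence $\mathrm{Peak}\le(c_{\rm peak}+C\eta)\Lambda$.

By (7), every interval $[0,T)$ splits into runs on which $d$ takes the values $0,1,\dots,m-1$ for some $m$. The function $q_{r'}$ is Lipschitz with constant at most $2/\eta$. Comparing sums with integrals, the average of $q_{r'}(\varepsilon'd/\Lambda')$ over each run is at most

$$c_{\rm avg}+\frac{2\varepsilon'}{\eta\Lambda'}\le c_{\rm avg}+\eta .$$

Averaging (8) over $t<T$ gives $\mathrm{Avg}\le(c_{\rm avg}+C\eta)\Lambda$.

For each fixed $\eta$, both bounds hold uniformly over instances once $K$ is large and $\varepsilon$ is small. Letting $\eta\to0$ slowly enough and using Section C.1 completes the proof of Theorem 3. ∎
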